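# A noncomputable worst-case path length for recurrent neural networks that reach and stay in a nonconvex feasible region in five or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks for constrained optimization are commonly analyzed by showing that the state reaches the feasible region and stays there. This paper studies when this is possible under nonconvex constraints, and at what cost. The regions are compact, with linearly independent active constraint gradients. The networks are upper semicontinuous differential inclusions with compact convex values and any number of hidden neurons. They must attract all initial states in a surrounding ball uniformly and keep feasible states feasible. Such a network exists if and only if the region is homeomorphic to a closed ball. In every dimension $n\ge5$, topological balls are constructed, each a cube minus congruent spherical obstacles, on which every such network has a state whose path length before entry outgrows any given computable function of the bit size of the constraints. No bound on gain, Lipschitz constant or network size is assumed. For rational polynomial constraints and $2\le n\le4$, a computable upper bound exists. The case $n=5$ relies on a recent preprint of MacManus and Vankov.

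*Keywords:* Nonconvex optimization; Recurrent neural network; Finite time convergence; Lower bound

## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g_i(x)\le0,\quad i=1,\dots,m,\end{array}\tag{1}$$

where $x\in R^n$, $n\ge2$, and all functions are continuously differentiable and possibly nonconvex. Its feasible region is denoted by $\mathcal F$. Li, Yan, and Wang (2015) studied the one-layer network

$$\dot x\in-\nabla f(x)-\frac1\sigma\partial V(x),\qquad V(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.\tag{2}$$

Reaching $\mathcal F$ in finite time and staying there is a standard first step in the analysis of such networks. For example, it was established for convex constraints by Bian and Xue (2009) and, with a time-varying network, by Liu and Qin (2019). It was extended to quasiconvex constraints by Liu, Wang, and Qin (2022). Theorem 3 of Li et al. (2015) is unusual in asserting it, with a time estimate, without any convexity of $\mathcal F$. Their constants are computed on a neighborhood of $\mathcal F$, and the conclusion is valid for initial states near a compact $\mathcal F$. For arbitrary initial states it fails (Example 1). It is natural to ask whether a different penalty, a time-varying gain or additional neurons could restore the global statement, together with some estimate of the time.

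Control theory provides qualitative obstructions. For example, level sets of Lyapunov functions are homotopy spheres under suitable hypotheses (Byrnes, 2008; Wilson, 1967), global stabilization by dynamic feedback requires a contractible state space (Belabbas & Ko, 2024), and topology restricts safe feedback (de Sa & Ames, 2026; Mestres & Cortés, 2024). These results give no lower bound when the obstruction vanishes. In geometry, Nabutovsky (1989, 1995) used undecidability to prove noncomputable lower bounds on the algebraic and geometric complexity of deformations of hyperspheres. His strategy is followed here. However, a bound on the complexity of a vector field does not show that its trajectories are long, and with hidden neurons the motion of the outputs need not be an isotopy.

In this paper, the length of the trajectories is bounded directly. Length is unaffected by the gain, and for polynomial differential equations it is the counterpart of running time (Bournez, Graça, & Pouly, 2017). Let $\mathcal F$ be compact, with linearly independent active gradients. A network, modeled as a differential inclusion of Filippov type, *captures* $\mathcal F$ if it attracts a surrounding ball to $\mathcal F$ uniformly and never lets a feasible output become infeasible. The contributions are as follows.

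1. Some network captures $\mathcal F$ if and only if $\mathcal F$ is homeomorphic to a closed ball. In that case (2) does so after the constraint functions are changed away from $\mathcal F$ (Theorems 1 and 2).
2. For a class of regions with spherical obstacles, the worst-case length traveled before entry is bounded below in terms of the logarithm of a filling area of the infeasible set (Theorem 3).
3. For polynomial regions in $[-1,1]^n$ that can be captured, the best achievable worst-case length has a computable bound in the input size if and only if $n\le4$ (Theorem 4). The case $n=5$ uses MacManus and Vankov (2026), and the other cases do not.

Section 2 collects the results that are quoted. Section 3 constructs a penalty function for topological balls. Section 4 analyzes general networks and proves the lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

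Throughout, $d(x)=\operatorname{dist}(x,\mathcal F)$, smooth means $C^\infty$, and a *topological ball* is a set homeomorphic to the closed unit ball of $R^n$. Closure, interior, boundary and complement are written cl, int, bd and $(\cdot)^c$.

**Proposition 1** (Clarke, 1983). *The generalized gradient of $V$ is*
$$\partial V(x)=\sum_{g_i(x)>0}\nabla g_i(x)+\sum_{g_i(x)=0}[0,1]\nabla g_i(x).$$
*If $x(\cdot)$ is locally Lipschitz, then for almost all $t$, $\frac d{dt}V(x(t))=\langle\eta,\dot x(t)\rangle$ for every $\eta\in\partial V(x(t))$.*

**Definition 1.** A set-valued map $\Phi$ from a Euclidean space to itself is a *Filippov map* if it is upper semicontinuous with nonempty compact convex values. A *$\kappa$-smoothing* of $\Phi$ is a map $\Phi_\kappa=\sum_\alpha\psi_\alpha v_\alpha$, where $\{\psi_\alpha\}$ is a locally finite smooth partition of unity, $\psi_\alpha$ is supported within distance $\kappa$ of a point $z_\alpha$, and $v_\alpha\in\Phi(z_\alpha)$.

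**Proposition 2** (Filippov, 1988, §§7–8). *Let $\Phi$ be a Filippov map and $Z_0$ a compact set. Suppose that all maximal solutions of $\dot z\in\Phi(z)$ starting in $Z_0$ are defined on $[0,\infty)$, and let $T,\delta>0$. Then their restrictions to $[0,T]$ form a compact set in the uniform norm. For small $\kappa$, each solution of $\dot z=\Phi_\kappa(z)$ starting in $Z_0$ exists on $[0,T]$ and is uniformly within $\delta$ of one of them.*

**Proposition 3.** *(a) Let $\Sigma\subset R^n$ be a bicollared closed topological $(n-1)$-manifold homotopy equivalent to $S^{n-1}$. Then $\Sigma$ bounds a topological ball.*

*(b) Let $\Omega\subset R^n$ be the interior of a compact smooth domain that is a topological ball. For every compact subset of $\Omega$, there is a diffeomorphism $\Psi:R^n\to\Omega$ equal to the identity near that subset.*

Part (a) combines the topological Poincaré theorem (Freedman, 1982; Morgan & Tian, 2007; Newman, 1966) with Brown (1960). In (b), an orientation-preserving diffeomorphism $\Psi_0:R^n\to\Omega$ exists for $n\ne4$ because $R^n$ has a unique smooth structure (classical for $n\le3$; Stallings, 1962). For $n=4$ it exists by the argument of Mazur (1959), since $\operatorname{bd}\Omega$ is a smoothly embedded 3-sphere. The restriction of $\Psi_0$ to a large ball extends to a diffeomorphism $\Psi_1$ of $R^n$ (Palais, 1960), and one takes $\Psi=\Psi_0\circ\Psi_1^{-1}$.

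**Definition 2.** The *area* of a closed edge path in a finite simplicial complex is the least $a$ such that the path is, up to backtracking and repeated vertices, a product of $a$ conjugates of boundaries of triangles. It is infinite if the path is not null-homotopic.

Area is subadditive and invariant under conjugation and inversion. By van Kampen's lemma, it is decidable whether a given path has area at most a given integer.

**Proposition 4.** *From a Turing machine one can compute a finite presentation of a group $\Gamma$ that is trivial if and only if the machine halts. Either one of the following can be required in addition:*

*(a) $H_1(\Gamma)=H_2(\Gamma)=0$;*

*(b) the presentation has two generators and two relators.*

Part (a) is the algebraic step in S. P. Novikov's theorem on unrecognizable spheres; see Friedl, Hirsch, and Kegel (2026, Remark 1.9 and Lemma 3.3). Part (b) is due to MacManus and Vankov (2026, Theorems B and 6.2 and Section 2.2). Their algorithm turns a word in a finitely presented group into such a presentation, which is trivial exactly when the word is. The halting problem reduces to the word problem by the Novikov–Boone theorem.

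**Proposition 5** (Basu, Pollack, & Roy, 2006; Thompson, 1994). *First-order statements about the reals with rational coefficients are decidable, and compact semialgebraic sets defined over the rationals can be triangulated effectively. It is decidable whether a triangulated closed manifold of dimension at most three is a sphere.*

## 3. Exact penalty function

In this section, the global form of the theorem of Li et al. (2015) is recovered for topological balls. Two assumptions are in force from now on. The first is their Assumption 1.

**Assumption 1.** At every $x\in R^n$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.

**Assumption 2.** $\mathcal F$ is nonempty and compact.

Let $G=\max_ig_i$.

**Lemma 1.** *The set $\operatorname{bd}\mathcal F=\{G=0\}$ is a closed topological $(n-1)$-manifold, and $\mathcal F=\operatorname{cl}(\operatorname{int}\mathcal F)$. There are $b>0$ and a smooth vector field $X$ with flow $\phi_t$ such that $(x,t)\mapsto\phi_t(x)$ maps $\operatorname{bd}\mathcal F\times[-b,b]$ homeomorphically onto a neighborhood $C$ of $\operatorname{bd}\mathcal F$, and near $C$,*
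$$\langle\nabla g_i,X\rangle\ge1\quad\text{wherever }g_i\ge\min\{0,G\}.\tag{3}$$

**Proof.** At a point with $G=0$, Assumption 1 gives a vector whose inner product with each active gradient is 2. This constant vector satisfies (3) near the point. A partition of unity gives a compactly supported $X$ satisfying (3) on an open neighborhood of $\{G=0\}$. Choose $b$ so that orbits starting in $\{G=0\}$ stay in that neighborhood for $|t|\le2b$.

There, $G$ increases along orbits at rate at least 1. Hence the stated map is injective, $G(\phi_t(x))$ has the sign of $t$, and every point near $\{G=0\}$ lies on one of these orbit segments. The flow identifies small discs transverse to $X$ with open subsets of $\{G=0\}$. All assertions follow. □

**Theorem 1.** *Let $\mathcal F$ be a topological ball. For every $f$, there are $C^1$ functions $\tilde g_i$ that agree with $g_i$ near $\mathcal F$, define the same feasible region and satisfy Assumption 1, and a constant $\mu>0$, with the following properties. The penalty $\tilde V$ of the $\tilde g_i$ and the function $f+\tilde V$ are radially unbounded. If $\sigma\le\mu/2$, every state of (2), with $\tilde V$ in place of $V$, enters $\mathcal F$ by time $2\sigma\tilde V(x_0)/\mu^2$ and never leaves it after entering.*

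**Proof.** Near $C$, the locally Lipschitz function $G$ satisfies $\langle\nabla G,X\rangle\ge1$ almost everywhere. Mollification gives a smooth $G_1$ with $|G_1-G|<b/4$ and $\langle\nabla G_1,X\rangle>0$ on $C$. The level $G_1=b/2$ meets each orbit segment of $C$ exactly once, at a time in $(0,b)$. Thus
$$\Omega=\mathcal F\cup\{x\in C:G_1(x)<b/2\}$$
is the interior of a smooth compact domain homeomorphic to $\mathcal F$. By Proposition 3(b), there is a diffeomorphism $\Psi:R^n\to\Omega$ equal to the identity near $\mathcal F$. Let $\tilde X$ be the pullback of $X$ by $\Psi$.

Let $\chi:(-\infty,b/2)\to[1,\infty)$ be smooth, nondecreasing and equal to 1 on $(-\infty,b/3]$. Put $\varrho=\chi\circ G_1$ on $C\cap\Omega$ and $\varrho=1$ on the rest of $\Omega$, and define
$$\tilde g_i=(\varrho g_i)\circ\Psi.$$
These functions agree with $g_i$ near $\mathcal F$, define $\mathcal F$, and satisfy Assumption 1. By (3) and $\langle\nabla\varrho,X\rangle\ge0$,
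$$\langle\nabla\tilde g_i,\tilde X\rangle\ge\varrho\circ\Psi\ge1\quad\text{wherever }\tilde g_i\ge0.\tag{4}$$

The sets $\{x\in C:G_1(x)\le c\}$ with $c<b/2$ are compact in $\Omega$. We may therefore let $\chi$ grow so fast that, outside a compact set,
$$\varrho(\Psi(x))\ge(1+\|\nabla f(x)\|)\|\tilde X(x)\|+\|x\|(1+|f(x)|).$$
Since $G(\Psi(x))>b/12$ for large $\|x\|$, both $\tilde V$ and $f+\tilde V$ are radially unbounded. By (4) and Proposition 1, there is $\mu>0$ with $\|\eta\|\ge\mu(1+\|\nabla f(x)\|)$ for all $x\notin\mathcal F$ and $\eta\in\partial\tilde V(x)$.

At almost every time at which a state is infeasible, write $\dot x=-\nabla f-\eta/\sigma$. Then
$$\frac d{dt}\tilde V=\langle\eta,\dot x\rangle\le\Big(\frac1\mu-\frac1\sigma\Big)\|\eta\|^2\le-\frac{\mu^2}{2\sigma}.$$
This gives boundedness of the state, the time estimate and the invariance of $\mathcal F$. □

## 4. Model analysis

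The following general model is considered:

$$\dot z\in\Phi(z),\qquad z=(x,y)\in R^n\times R^h,\qquad z(0)=(x_0,y_0(x_0)).\tag{5}$$

Here $\Phi$ is a Filippov map, $h\ge0$ is the number of hidden neurons, and $y_0$ is continuous. The component $x(\cdot)$ of a solution is called an *output*. Hidden neurons may represent multipliers, momenta, adaptive penalties or a clock. The data $h,\Phi,y_0$ may depend on problem (1) in any way and need not be computable.

**Definition 3.** Let $B$ be a closed round ball with $\mathcal F\subset\operatorname{int}B$, and let $S=\operatorname{bd}B$. Network (5) *captures* $\mathcal F$ from $B$ if its maximal solutions with $x_0\in B$ are defined on $[0,\infty)$ and satisfy:

(C1) $d(x(t))\to0$ as $t\to\infty$, uniformly over these solutions;

(C2) if $x(t)\in\mathcal F$, then $x(t')\in\mathcal F$ for all $t'\ge t$.

Its *entry length* is the supremum over these solutions of $\int_{\{t:\,x(t)\notin\mathcal F\}}\|\dot x(t)\|\,dt$.

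Both conditions follow from the usual finite-time estimate, namely $\frac d{dt}V\le-\rho$ outside $\mathcal F$ for a constant $\rho>0$. In particular, the network of Theorem 1 captures $\mathcal F$ from every $B$, with finite entry length.

Solutions of (5) need not be unique. The next lemma replaces them by a continuous family of paths.

**Lemma 2.** *Suppose that (5) captures $\mathcal F$ from $B$. For every $\varepsilon>0$, there are $T>0$ and a continuous $H:B\times[0,T]\to R^n$ with $H(x,0)=x$ such that:*

*(i) $d(H(x,T))<\varepsilon$;*

*(ii) if $H(x,t)\in\mathcal F$, then $d(H(x,t'))<\varepsilon$ for all $t'\in[t,T]$;*

*(iii) each path $H(x,\cdot)$ is uniformly within $\varepsilon$ of an output starting in $B$.*

**Proof.** By (C1), choose $T$ with $d(x(T))<\varepsilon/2$ for all outputs. There is $\delta\in(0,\varepsilon/2)$ such that $d(x(t))\le\delta$ implies $d(x(t'))<\varepsilon/2$ for $t\le t'\le T$. Otherwise the compactness in Proposition 2 would yield an output violating (C2). Let $H(x,\cdot)$ be the first component of the solution of $\dot z=\Phi_\kappa(z)$ starting at $(x,y_0(x))$, with $\kappa$ chosen for $T$ and $\delta$ as in Proposition 2. □

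The following theorem shows that no architecture enlarges the class of regions in Theorem 1.

**Theorem 2.** *If a network (5) captures $\mathcal F$ from some $B$, then $\mathcal F$ is a topological ball.*

**Proof.** First, suppose that $\mathcal F^c$ has a bounded component $E$. Then $E\subset B$. Take $p\in E$ and apply Lemma 2 with $\varepsilon<d(p)$. By (ii), $H(x,t)\ne p$ for $x\in\operatorname{bd}E$, so the Brouwer degree $\deg(H(\cdot,t),E,p)$ is constant. It equals 1 at $t=0$ and, by (i), 0 at $t=T$. This contradiction shows that $\mathcal F^c$ is connected.

Next, apply Lemma 2 with $\varepsilon$ so small that $\{0<d<\varepsilon\}\subset C$. For $x\in S$, let $\Theta(x)$ be the set of $t\in[0,T]$ such that
$$H(x,[0,t])\subset\mathcal F^c,\qquad H(x,[t,T])\subset\{d<\varepsilon\}.$$
This set is an interval. It contains $T$ if the path never meets $\mathcal F$, and otherwise it contains the times just before the first meeting. Each $t\in\Theta(x)$ belongs to $\Theta(x')$ for all $x'$ near $x$. A partition of unity therefore gives a continuous function $\theta$ with $\theta(x)\in\Theta(x)$.

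Slide $H(x,\theta(x))$ along the collar to $\operatorname{bd}\mathcal F$. This gives a map $\psi$ from $S$ to a component $\Sigma$ of $\operatorname{bd}\mathcal F$, homotopic in $(\operatorname{int}\mathcal F)^c$ to the inclusion of $S$. For every $p\in\operatorname{int}\mathcal F$, the composition $S\to\Sigma\to R^n\setminus\{p\}$ is an isomorphism on $H_{n-1}$. Hence $\psi$ has degree $\pm1$, and $p$ lies inside $\Sigma$. The connected unbounded set $\mathcal F^c$ lies outside $\Sigma$, so $\mathcal F$ is the closed region bounded by $\Sigma$.

A map of degree $\pm1$ between closed oriented manifolds is surjective on the fundamental group and on homology. Thus $\Sigma$ is a circle if $n=2$, and a simply connected homology sphere otherwise. Proposition 3(a) applies. □

Next, the regions used for the lower bound are constructed. From now on, $B$ is the ball of radius $n$ about the origin. For $\mathcal F\subset[-1,1]^n$, let $\Lambda(\mathcal F)$ be the infimum of the entry lengths of all networks that capture $\mathcal F$ from $B$. By Theorems 1 and 2, it is finite exactly for topological balls.

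**Definition 4.** Let $n\ge5$. A set $K\subset[-1,1]^n$ is *admissible* if it is a connected finite union of rational simplices of dimension at most $n-3$ and meets the boundary of the cube in exactly one point.

Let $Q_1,\dots,Q_s$ be these simplices together with the $2n$ half-spaces $\{\pm x_i\ge1\}$. Put
$$K^+=\bigcup_jQ_j,\qquad D(x)=\operatorname{dist}(x,K^+).$$
Then $K^+\simeq K\vee S^{n-1}$, where $\simeq$ denotes homotopy equivalence. Choose a rational $r\in(0,1/5)$ such that, for every $x$,

$$\text{the sets }Q_j\text{ with }\operatorname{dist}(x,Q_j)\le5r\text{ have a common point.}\tag{6}$$

This is possible because, for finitely many convex polyhedra with empty intersection, the largest of the distances to them has a positive infimum. The common point in (6) can be taken in the cube. Choose a rational $\omega\in(0,r/4]$ with
$$2\sqrt n\,(\omega+2\sqrt{r\omega})<(r-\omega)^2,$$
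and a finite rational set $P$ at Hausdorff distance less than $\omega$ from $K$. The region $\mathcal F_K$ is defined by

$$\pm x_i-(1-r)\le0\quad(i=1,\dots,n),\qquad r^2-\|x-p\|^2\le0\quad(p\in P).\tag{7}$$

By parametric transversality, the centers for which Assumption 1 fails form a null set. That set is semialgebraic, hence nowhere dense, so $P$ can be chosen to satisfy Assumption 1. By Proposition 5, $r,\omega,P$ can be found from $K$ by exhaustive search, and one such algorithm is fixed. By construction,

$$\{D<r-\omega\}\subset\mathcal F_K^c\subset\{D<r+\omega\}.\tag{8}$$

**Lemma 3.** *The region $\mathcal F_K$ is homotopy equivalent to $R^n\setminus K^+$, and its boundary is connected with fundamental group $\pi_1(K)$. If $K$ is contractible, then $\mathcal F_K$ is a topological ball.*

**Proof.** Cover $R^n$ by open balls of radius $r$. For each center, choose a point of the cube as in (6), and combine these points by a partition of unity. By convexity, this gives a smooth map $q:R^n\to[-1,1]^n$ with $q(x)\in Q_j$ whenever $\operatorname{dist}(x,Q_j)\le4r$. Let $Y(x)=x-q(x)$, and let $\Pi_j$ be the nearest-point projection onto $Q_j$. For these $j$,
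$$\langle x-\Pi_jx,Y(x)\rangle\ge\|x-\Pi_jx\|^2.\tag{9}$$
Hence $\dot D\ge D$ almost everywhere along the orbits of $Y$ in the bounded set $U=\{0<D<3r\}$. Each such orbit meets each level of $D$ in $(0,3r)$ exactly once.

We show that $Y$ points strictly into $\mathcal F_K$ at every boundary point $x$. If $\pm x_i=1-r$, then $\pm q_i(x)=1$, so $\pm Y_i(x)=-r<0$. If $\|x-p\|=r$ with $p\in P$, choose $j$ and $p'\in Q_j$ with $\|p-p'\|\le\omega$. By (8), $\|x-\Pi_jx\|\ge r-\omega$, and so
$$\|p'-\Pi_jx\|^2\le\|x-p'\|^2-\|x-\Pi_jx\|^2\le4r\omega.$$
Since $\|Y(x)\|\le2\sqrt n$, (9) gives
$$\langle x-p,Y(x)\rangle\ge(r-\omega)^2-2\sqrt n\,(\omega+2\sqrt{r\omega})>0.$$
Together with (8), this shows that each orbit in $U$ crosses $\operatorname{bd}\mathcal F_K$ exactly once. Thus $U$ is homeomorphic to $\operatorname{bd}\mathcal F_K\times(0,3r)$, and $R^n\setminus K^+$ deformation retracts onto $\mathcal F_K$.

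The straight-line homotopy from the identity to $q$ preserves both $\{D<3r\}$ and $K^+$, and $q$ maps the former into the latter. Hence $\{D<3r\}\simeq K^+$. The set $\{D<3r\}$ and its open subset $O=\{D<3r\}\cap(-1,1)^n$ both deformation retract radially onto $\{D<3r,\ \|x\|_\infty\le1-r\}$, so $O\simeq K^+$. Now $U=O\setminus K$, and $K$ has codimension at least three. By general position, $U$ is connected and $\pi_1(U)\cong\pi_1(O)\cong\pi_1(K)$.

Finally, let $K$ be contractible. Then $K^+\cup\{\infty\}\subset S^n$ is contractible, and $\mathcal F_K$ is acyclic by Alexander duality. Its boundary is a homology sphere by Lefschetz duality, and it is simply connected. Proposition 3(a) applies. □

Let $\mathcal N$ be the nerve of $Q_1,\dots,Q_s$, whose simplices are the subfamilies with a common point. By (6), it is also the nerve of their open $3r$-neighborhoods, so $\mathcal N\simeq K^+$ by the nerve theorem. The half-spaces span an $(n-1)$-sphere in $\mathcal N$. Let $\mathcal N^*$ be obtained by attaching a cone with apex $*$ over this sphere, so that $\pi_1(\mathcal N^*)\cong\pi_1(K)$.

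Let $A(K)$ be the largest area in $\mathcal N^*$ of a simple edge cycle of $\mathcal N$. It is finite if and only if $K$ is simply connected. Put
$$\lambda(K)=\frac r3\big(\log_sA(K)-7\big).$$

The next theorem is the main estimate. It needs no modulus of continuity, and it involves only initial states on the sphere $S$.

**Theorem 3.** *Let $K$ be admissible, $\mathcal F=\mathcal F_K$ and $0<L<\infty$. Let $H:S\times[0,T]\to R^n$ be continuous, with $H(x,0)=x$ and $d(H(x,T))\le r/4$. Suppose that whenever $d(H(x,t))>r/4$, the path $H(x,\cdot)|_{[0,t]}$ stays within $r/4$ of $\mathcal F^c$ and is uniformly within $r/4$ of a path of length at most $L$. Then $L\ge\lambda(K)$. In particular,*
$$\Lambda(\mathcal F_K)\ge\lambda(K).$$

**Proof.** The last assertion follows from the first by Lemma 2 with $\varepsilon=r/4$. Indeed, if $d(H(x,t))>r/4$, the output in (iii) is infeasible at time $t$, hence on all of $[0,t]$ by (C2).

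Put $\nu=\lceil L/r\rceil$ and $W=s^{\nu+1}$. Let $\gamma=(v_0,\dots,v_{\ell-1})$ be a simple cycle of $\mathcal N$, with indices modulo $\ell$. We prove that its area is at most $12\nu W^2$. This suffices, because
$$12\nu W^2\le s^{3\nu+4}\le s^{3L/r+7}.$$

*Step 1: the paths that reach $\gamma$.* Choose a smooth loop $c:R/\ell\mathbb Z\to[-1,1]^n$ with $c([i,i+1])\subset Q_{v_i}$, for example a polygon that pauses at its corners. Choose a smooth $\tilde H$ uniformly within $r/8$ of $H$, with $\tilde H(x,0)=x$. By Sard's theorem, the map $(x,t,u)\mapsto\tilde H(x,t)-c(u)$ has a regular value $a$ with $\|a\|<r/8$. Let
$$Z=\{(x,t,u):\tilde H(x,t)=c(u)+a\}.$$

By (8), $d>5r/8$ on $K^++a$, whereas $d\le3r/8$ on $\tilde H(S,T)$. Also $c(u)+a\in\operatorname{int}B$. Thus $Z$ has no points with $t=0$ or $t=T$, and it is a finite union of circles, oriented as a preimage.

The set $K^++a$ is connected, unbounded and disjoint from $\tilde H(S,T)$. So $\tilde H(\cdot,T)$ has winding number 0 about $c(u)+a$, while $\tilde H(\cdot,0)$ has winding number 1. Hence $\tilde H$ has degree $\pm1$ over $c(u)+a$. At a regular value $u$ of the projection $Z\to R/\ell\mathbb Z$, the local signs of the projection agree with those of $\tilde H$ up to one overall sign. The degrees of the projection on the circles of $Z$ therefore add up to $\pm1$. After reversing all orientations if necessary, they add up to 1.

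*Step 2: encoding the paths by words.* For $\zeta=(x,t,u)\in Z$, let $p_\zeta(\theta)=\tilde H(x,\theta t)$, $0\le\theta\le1$. Since $d(H(x,t))>r/2$, the hypothesis on $H$ applies. It shows that $[0,1]$ can be divided into $\nu$ intervals whose images under $p_\zeta$ have diameter at most $2r$. Together with (8), it also shows that $D<2r$ on $p_\zeta$.

Call $j$ a *label* of a point if the point is within $2r$ of $Q_j$. Choose labels for the images of the $\nu+1$ division points. For the first choose a half-space containing $x$, and for the last choose $v_{\lfloor u\rfloor}$. By (6), the vertex $*$ followed by these labels is an edge path $w_\zeta$ of $\mathcal N^*$, possibly with repeated vertices. At most $W$ different words $w_\zeta$ occur.

Suppose that $p_\zeta$ and $p_{\zeta'}$ are uniformly within $r$, and that $u,u'$ are at distance less than 1. Let $e$ be the edge of $\gamma$ from $v_{\lfloor u\rfloor}$ to $v_{\lfloor u'\rfloor}$, or the constant path if these coincide. We claim that
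$$\operatorname{Area}(w_\zeta\,e\,w_{\zeta'}^{-1})\le6\nu.\tag{10}$$
Pass to the common refinement of the two divisions and label the new points. By (6), each insertion changes a word across at most one triangle, at a total cost of at most $2(\nu-1)$. Joining corresponding labels of the refined words gives a ladder of at most $2\nu-1$ squares, with last rung $e$. The four sets labeling a square are within $5r$ of one point, so they span a simplex, and the square has area at most 2. The first rung and $*$ span at most one further triangle. This proves (10).

*Step 3: powers of $\gamma$ with small area.* Sample each circle of $Z$ so finely that (10) holds for consecutive samples. This gives a closed walk in the set of words. Each step has a displacement $0$, $1$ or $-1$, according to the direction of $e$ along $\gamma$. By Step 1, the displacements of all the walks add up to $\ell$.

Whenever a word occurs twice in a closed walk, split the walk there into two closed walks. In the end every walk has at most $W$ steps. A word determines its last vertex, so the displacement of such a walk is $k\ell$ for an integer $k$ with $|k|\le W$. The product of the loops (10) along the walk reduces, by cancelling backtracks, to a conjugate of $\gamma^k$. We obtain integers $k_1,k_2,\dots$ with
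$$\sum_ik_i=1,\qquad|k_i|\le W,\qquad\operatorname{Area}(\gamma^{k_i})\le6\nu W.\tag{11}$$

*Step 4: few powers suffice.* The number of terms in (11) is not yet controlled. Take a smallest subfamily with sum 1. Order it by taking a positive term when the current sum is at most 0, and a negative term when it exceeds 1. Such a term is always available, and by minimality the sum 1 is reached only at the end. All partial sums lie in $(-W,W]$, and by minimality they are distinct. So the subfamily has at most $2W$ terms. Subadditivity and (11) give $\operatorname{Area}(\gamma)\le12\nu W^2$. □

The *size* of a system of rational polynomial constraints is the number of bits needed to write it down.

**Lemma 4.** *Let $n\ge5$, and let $\beta:\mathbb N\to\mathbb N$ be computable. For all sufficiently large $N$, there is a contractible admissible $K\subset R^n$ such that (7) has size at most $N$ and $\lambda(K)>\beta(N)$.*

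**Proof.** First, from a Turing machine $M$ we compute an admissible $K(M)$ that is contractible if $M$ halts and is not simply connected otherwise.

For $n=5$, triangulate the presentation complex from Proposition 4(b). It has dimension two and Euler characteristic 1, so it is contractible when its group is trivial. Rational vertices in general position embed it in $R^5$.

For $n\ge6$, start with the presentation complex from Proposition 4(a). Its second homology is free and, by Hopf's theorem, represented by spheres. Find simplicial spheres representing a basis by exhaustive search, and attach 3-balls along them. The result is an acyclic 3-complex with the same fundamental group. For $n\ge7$, general position embeds it.

For $n=6$, general position leaves finitely many double points, interior to 3-simplices. Join the two preimages of a double point by a rational polygonal arc avoiding the other preimages. Attach the cone over the image of this arc, with a generic rational apex. An edge and a simplex of dimension at most three span an affine space of dimension at most five. The cone is therefore an embedded disc meeting the existing polyhedron only along its boundary. Up to homotopy, the double point adds a 1-cell and this disc cancels it. Treating the double points in turn restores the homotopy type.

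In each case, scale the polyhedron into the open cube. Join a vertex with largest $x_1$ to the face $x_1=1$ by a segment parallel to the $x_1$-axis. This gives $K(M)$.

Next, we may assume that $\beta$ is nondecreasing. By Kleene's recursion theorem, there is a computable sequence of machines $M_1,M_2,\dots$ that behave as follows. Write $K_k=K(M_k)$, with parameters $r_k,s_k$. Let $N_k$ be $k$ plus the largest size of (7) for $K_1,\dots,K_k$. The machine $M_k$ computes $N_{k+1}$, decides whether
$$A(K_k)\le s_k^{\lceil3\beta(N_{k+1})/r_k\rceil+7},\tag{12}$$
and halts if and only if (12) is false.

If (12) were true, $K_k$ would be simply connected, so $M_k$ would halt, a contradiction. Hence (12) is false, $M_k$ halts, and $K_k$ is contractible. For $N_k\le N<N_{k+1}$, the system for $K_k$ has size at most $N$, and $\lambda(K_k)>\beta(N_{k+1})\ge\beta(N)$. □

**Theorem 4.** *Consider rational polynomial constraints satisfying Assumptions 1 and 2, whose feasible region is a topological ball in $[-1,1]^n$.*

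*(a) Let $n\ge5$, and let $\beta$ be computable. For all sufficiently large $N$, there is such a system of the form (7) and of size at most $N$ with $\Lambda(\mathcal F)>\beta(N)$. Thus every network (5) that captures $\mathcal F$ from $B$ has an output that travels farther than $\beta(N)$ while infeasible.*

*(b) Let $2\le n\le4$. There is a computable $\beta$ such that every such system of size at most $N$ has $\Lambda(\mathcal F)\le\beta(N)$. A smooth network without hidden neurons meets this bound.*

**Proof.** (a) Combine Lemma 3, Theorem 3 and Lemma 4.

(b) By Lemma 1 and Proposition 3(a), $\mathcal F$ is a topological ball exactly when its boundary is a sphere. By Proposition 5, the finitely many relevant systems of size at most $N$ can therefore be listed. For each one, search for a rational polynomial vector field $X_0$ and integers $T,\rho$ such that:

(i) $\langle\nabla g_i,X_0\rangle<0$ at all feasible points where $g_i=0$;

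(ii) the solutions of $\dot x=X_0(x)$ starting in $B$ satisfy $\|x(t)\|<\rho$ on $[0,T]$, and $G(x(T))<0$.

Condition (i) is decidable. Condition (ii) consists of strict inequalities on compact sets. When true, it is verified in finitely many steps by Euler's method on a fine net of $B$, with Gronwall's error bound. All candidates are tested in parallel.

By (4), the smooth field $-\tilde X$ from Theorem 1 satisfies (i) and (ii) for some $T,\rho$. So does a sufficiently close rational polynomial approximation on $\{\|x\|\le\rho\}$. Hence the search ends. The field found captures $\mathcal F$, with entry length at most $T\max_{\|x\|\le\rho}\|X_0(x)\|$. Let $\beta(N)$ be a computed integer upper bound for these finitely many numbers. □

If the outputs move at speed at most $v$, Theorem 4(a) gives a worst-case entry time greater than $\beta(N)/v$. Two further consequences follow. In both, $\mathcal F=\mathcal F_K$ with $K$ as in Lemma 4. The first allows discrete time and small returns to infeasibility.

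**Corollary 1.** *Consider $z_{j+1}\in\Phi(z_j)$, where $\Phi$ is a Filippov map, $z_j=(x_j,y_j)$, and $z_0$ is as in (5). Suppose that every orbit with $x_0\in S$ satisfies $\|x_{j+1}-x_j\|\le r/16$, keeps $d(x_j)\le r/16$ after any feasible iterate, and has $d(x_J)\le r/16$. Then $J>\beta(N)$.*

**Proof.** If $z^\kappa\to z$ as $\kappa\to0$, then $\Phi_\kappa(z^\kappa)$ is bounded and its cluster points lie in $\Phi(z)$. By compactness of $S$, for small $\kappa$ each $J$-step orbit of $\Phi_\kappa$ is within $r/16$ of a true orbit. Let $H$ interpolate the outputs of $\Phi_\kappa$ linearly on $[0,J]$.

If $d(H(x,t))>r/4$, the nearby true orbit has $d(x_{\lfloor t\rfloor})>r/8$, so all its earlier iterates are infeasible. Theorem 3 applies with $L=Jr/16$, and gives $J>L\ge\lambda(K)>\beta(N)$. □

**Corollary 2.** *Describe $\mathcal F$ by any finitely many $C^1$ constraints, scaled so that $V\le1$ on $B$. If (2) has no infeasible equilibrium in $R^n$ for any linear $f$ with $\|\nabla f\|\le1$, then $1/\sigma>\beta(N)$.*

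**Proof.** If $x\notin\mathcal F$ and $\eta\in\partial V(x)$ had $\|\eta\|\le\sigma$, then $x$ would be an equilibrium for $\nabla f=-\eta/\sigma$. So along $\dot x\in-\partial V(x)$, at almost every infeasible time,
$$\frac d{dt}V=-\|\dot x\|^2\le-\sigma\|\dot x\|\le-\sigma^2.$$
This network captures $\mathcal F$ with entry length at most $1/\sigma$. □

**Remark 1.** Theorems 1 and 2 are in the tradition of Wilson (1967) and Byrnes (2008), and for smooth flows crossing the boundary transversally Theorem 2 is essentially known. Several other ingredients are also borrowed. Bounding area by counting short paths is familiar from the theory of filling length (Gromov, 1993). Recovering topology from a union of balls is in the spirit of Niyogi, Smale, and Weinberger (2008). The removal of double points goes back to Stallings (see Dranishnikov & Repovš, 1993). The new step is Theorem 3, a quantitative form of the fact that maps of degree one are surjective on fundamental groups, in which only path length is controlled.

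**Remark 2.** Noncomputable behavior has been built into particular dynamical systems by making them simulate Turing machines (Graça & Zhong, 2014). In Theorem 4(a), only the region is constructed, and the bound holds for every network that captures it.

## 5. Illustrative examples

Three examples show the role of the hypotheses.

**Example 1.** Minimize $\|x\|^2$ in $R^2$ subject to $1-\|x\|^2\le0$ and $\|x\|^2-4\le0$. Assumptions 1–3 of Li et al. (2015) hold, but the origin is an infeasible equilibrium of (2) for every $\sigma$. By Theorem 2, no other network captures this annulus either.

The uniformity in (C1) is needed here. Take the Filippov regularization of the field equal to $-x$ for $\|x\|>2$, to $0$ on $\mathcal F$, and to $(x_1+\sqrt{1-x_2^2},\,0)$ for $\|x\|<1$. Every state enters $\mathcal F$ in finite time and stays, but the entry times in the hole are unbounded.

**Example 2.** Let $K\subset R^5$ be an admissible copy of the presentation complex of $\langle a,b\mid a^5=b^3=(ab)^2\rangle$, with a segment attached as in Lemma 4. It is acyclic, and its fundamental group has order 120. By Lemma 3, $\mathcal F_K\simeq(-1,1)^5\setminus K$. This set is simply connected by general position and acyclic by duality, so $\mathcal F_K$ is contractible. Its boundary is not simply connected, and therefore no network captures it.

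**Example 3.** Let $x^*$ be an interior point of a region in Theorem 4(a). The network $\dot x=x^*-x$ satisfies (C1), and its outputs from $B$ have length at most $2n$. It violates (C2), since it crosses obstacles after becoming feasible. The lower bound is thus the price of requiring every state to stay feasible once it has arrived.

## 6. Conclusion

For compact regions with linearly independent active gradients, a network of the form (5) can reach the region uniformly and stay in it exactly when the region is a topological ball. In five or more dimensions, even linear and spherical constraints defining a topological ball can force a worst-case path length that outgrows every computable function of the input size. In dimensions two to four a computable bound exists. Only the five-dimensional case depends on MacManus and Vankov (2026).

The lower bound concerns the worst initial state and makes no claim about the measure of the slow ones. The true growth rate in dimensions three and four is left open.
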